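# A short proof of an $H_k$-approximation for the 2-stage stochastic matroid base problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukunaga, Ravi, Rudenko and Tang gave a deterministic $O(\log r+\log k)$-approximation algorithm for the 2-stage stochastic matroid base problem with rank $r$, nonnegative costs and $k$ explicitly listed scenarios. We give a short, self-contained proof of their theorem. A single greedy loop buys the elements of both stages, and its analysis is a counting argument that uses only basic properties of rank and span. The proof yields the stronger ratio $H_k=1+\frac12+\dots+\frac1k$, which is independent of the rank.

*Keywords:* Two-stage stochastic optimization; Matroid base; Greedy algorithm

## 1. Introduction

In the 2-stage stochastic matroid base problem, a base of a matroid is purchased in two installments. Some elements are bought today at known prices. Tomorrow one of $k$ given price lists is drawn at random, and the rest of the base is bought at those prices. All prices are nonnegative, and we wish to minimize the expected total payment. An element bought today is available in every scenario, whereas an element bought tomorrow is paid for only if its scenario occurs.

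For background on 2-stage approximation algorithms, see Swamy and Shmoys [6]. Dhamdhere, Ravi and Singh [2] treated spanning trees of an $n$-node graph. They obtained the ratio $O(\log n+\log k)$ by randomized LP rounding, and proved an $\Omega(\log n)$ hardness bound in which $k$ grows with $n$. Fukunaga, Ravi, Rudenko and Tang [3] obtained the ratio $O(\log r+\log k)$ deterministically for every matroid of rank $r$. Recently, Zhou, Gu, Du and Sun [8] studied the version that maximizes a reward, whose approximation ratios do not carry over to minimization.

The algorithm of [3] guesses the optimal cost of each stage, preprocesses the instance with Wolsey's algorithm for submodular set cover [7], and then runs a second greedy procedure. To analyze that procedure, the authors show that the saving in minimum base cost obtained by contraction is submodular. This rests on a nesting property of minimum bases and a multiple base exchange theorem.

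**Our contribution.** We prove the main theorem of [3], with the improved ratio $H_k\le 1+\ln k$, using none of these ingredients. The idea is to let first-stage and second-stage purchases compete in the same greedy loop. Progress is then measured by the total missing rank, which is an integer, and the optimal cost of completing a partial solution never has to be analyzed.

The tools behind this idea are known. Making a copy of each element for each scenario, with its cost scaled by the probability, is a standard device, used for stochastic set cover by Ravi and Sinha [5]. A sum of rank functions appears in the preprocessing step of [3], where the second-stage sets are fixed in advance. We let those sets vary, which makes the whole problem one instance of submodular set cover. Our algorithm is Wolsey's greedy algorithm for that instance, so the ratio $H_k$ could also be deduced from this reformulation and [7]. We prove it directly, by a form of the harmonic charging argument of Chvátal [1] and Wolsey [7].

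Section 2 states the problem, Section 3 records the matroid fact we need, and Section 4 gives the algorithm and its analysis.

## 2. Problem definition

The input consists of a matroid $M=(E,\mathcal I)$ of rank $r$, given by an independence oracle, scenario probabilities $p_1,\dots,p_k$, and cost functions $c_0,c_1,\dots,c_k$ on $E$. Here $c_0$ applies in the first stage and $c_i$ in scenario $i$. Costs are nonnegative, as is implicit in [3], and are otherwise arbitrary. We write $c_i(X)=\sum_{e\in X}c_i(e)$ and set $p_0:=1$.

A *solution* is a tuple $(E_0,E_1,\dots,E_k)$ such that, for each $i=1,\dots,k$, the sets $E_0$ and $E_i$ are disjoint and their union is a base. We seek a solution minimizing the expected cost $\sum_{i=0}^k p_ic_i(E_i)$. Throughout, $(E_0^*,\dots,E_k^*)$ denotes an optimal solution.

## 3. Properties of matroids

We need to know that a set far from full rank can be improved by many elements of any base.

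**Notation.** Let $\operatorname{rk}$ be the rank function of $M$, and let
$$\operatorname{span}(X)=\{e\in E:\operatorname{rk}(X\cup\{e\})=\operatorname{rk}(X)\}.$$
Recall that $\operatorname{span}(X)$ is monotone in $X$ and has the same rank as $X$, and that adding an element outside $\operatorname{span}(X)$ raises the rank of $X$ by exactly one [4, Chapter 1].

**Lemma 1.** *For every $X\subseteq E$ and every base $B$, at least $r-\operatorname{rk}(X)$ elements of $B$ lie outside $\operatorname{span}(X)$.*

**Proof.** The set $B\cap\operatorname{span}(X)$ is an independent subset of a set of rank $\operatorname{rk}(X)$. It therefore contains at most $\operatorname{rk}(X)$ of the $r$ elements of $B$. □

## 4. Algorithm

### 4.1. Overview

The algorithm grows a set $S_0$ for the first stage and a set $S_i$ for each scenario $i$. Their *deficit* is
$$d=\sum_{i=1}^k\bigl(r-\operatorname{rk}(S_0\cup S_i)\bigr).$$

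An *item* is a pair $(e,i)$ with $e\in E$ and $0\le i\le k$. Its *weight* is $w(e,i)=p_ic_i(e)$. Its *gain* $g(e,i)$ is the amount by which the current deficit would drop if $e$ were added to $S_i$. Thus, for $i\ge1$, the gain $g(e,i)$ is $1$ if $e\notin\operatorname{span}(S_0\cup S_i)$ and $0$ otherwise, while
$$g(e,0)=\sum_{i=1}^k g(e,i)\le k. \tag{1}$$

> **Algorithm 1** ($H_k$-approximation algorithm).
>
> **Input:** the matroid $M$, probabilities $p_i$ and costs $c_i$
>
> **Output:** a solution $(E_0,\dots,E_k)$
>
> 1. Set $S_i:=\varnothing$ for $i=0,\dots,k$.
> 2. While $d>0$: among the items of positive gain, choose $(e,i)$ minimizing $w(e,i)/g(e,i)$, and add $e$ to $S_i$.
> 3. Set $E_0:=S_0$. For $i=1,\dots,k$, choose $E_i\subseteq S_i\setminus S_0$ such that $E_0\cup E_i$ is a base.

To analyze it, we write down $rk$ numbers whose sum is at most $H_k$ times the optimal cost, and show that each pays for one unit of deficit.

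### 4.2. Main part

Let $O=\{(e,i):0\le i\le k,\ e\in E_i^*\}$ be the set of items of the optimal solution.

**Lemma 2.** *At the start of every iteration, $\sum_{x\in O}g(x)\ge d$.*

**Proof.** By (1), and by Lemma 1 applied to $X=S_0\cup S_i$ and $B=E_0^*\cup E_i^*$,
$$\sum_{x\in O}g(x)=\sum_{i=1}^k\ \sum_{e\in E_0^*\cup E_i^*}g(e,i)\ \ge\ \sum_{i=1}^k\bigl(r-\operatorname{rk}(S_0\cup S_i)\bigr)=d.\qquad\square$$

In particular, an item of positive gain exists whenever $d>0$. The deficit starts at $rk$, so the loop reaches $d=0$ within $rk$ iterations.

**Lemma 3.** *When the loop ends,*
$$\sum_{i=0}^k p_ic_i(S_i)\ \le\ H_k\,c_0(E_0^*)+\sum_{i=1}^k p_ic_i(E_i^*). \tag{2}$$

**Proof.** Form a list of numbers, with repetitions, as follows:

- each first-stage item $x=(e,0)\in O$ contributes the $k$ entries $w(x)/1,\ w(x)/2,\ \dots,\ w(x)/k$;
- each other item $x\in O$ contributes the single entry $w(x)$.

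The list has $\sum_{i=1}^k(|E_0^*|+|E_i^*|)=rk$ entries, and their sum is the right-hand side of (2). Sort them as $b_1\ge b_2\ge\dots\ge b_{rk}$.

Consider an iteration that starts with deficit $d$ and chooses an item of gain $\gamma$ and weight $\gamma\lambda$. Let $x\in O$ have positive gain at the start of this iteration. Its gain is at most the number of entries it contributed, so these entries include $w(x)/1,\dots,w(x)/g(x)$. By the greedy choice, $w(x)/g(x)\ge\lambda$. Hence $x$ contributed at least $g(x)$ entries of value at least $\lambda$.

By Lemma 2, the list has at least $d$ such entries in total, which means that $b_d\ge\lambda$. The weight of the chosen item therefore satisfies
$$\gamma\lambda\ \le\ b_{d-\gamma+1}+\dots+b_d .$$

The iteration lowers the deficit from $d$ to $d-\gamma$, so the index ranges $\{d-\gamma+1,\dots,d\}$ of all the iterations partition $\{1,\dots,rk\}$. Summing over the iterations gives (2). □

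**Theorem 1.** *For every matroid given by an independence oracle, with nonnegative costs and $k$ explicitly listed scenarios, Algorithm 1 is a deterministic polynomial-time $H_k$-approximation algorithm for the 2-stage stochastic matroid base problem. In particular, its ratio is $O(\log r+\log k)$.*

**Proof.** An element added to $S_0$ has positive gain. It thus lies outside $\operatorname{span}(S_0\cup S_i)$ for some $i\ge1$, and hence outside $\operatorname{span}(S_0)$. So $S_0$ stays independent.

When the loop ends, every $S_0\cup S_i$ with $i\ge1$ has rank $r$. Extending $S_0$ to a maximal independent subset of $S_0\cup S_i$ therefore gives a base, as line 3 requires, and the output is a solution.

Since $E_i\subseteq S_i$ for all $i$ and costs are nonnegative, Lemma 3 gives
$$\sum_{i=0}^k p_ic_i(E_i)\ \le\ H_k\,c_0(E_0^*)+\sum_{i=1}^k p_ic_i(E_i^*)\ \le\ H_k\sum_{i=0}^k p_ic_i(E_i^*).$$

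Finally, each of the at most $rk$ iterations needs $O(k|E|)$ rank evaluations, and a rank evaluation takes at most $|E|$ oracle calls. Line 3 takes at most $k|E|$ further calls. The running time is therefore polynomial. □
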